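# Matrix completion with relative error through variance reduction on the convex hull of the Grassmann manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion algorithms are applied to data that are only approximately of low rank. Their known guarantees in this setting lose a factor that grows with the dimension or the rank, contain an additive term, or restrict the spectrum and the noise. We remove these losses. For an arbitrary $d\times N$ matrix with $d\le N$, a polynomial-time algorithm reads $O(\mu rN(\log N+1/\varepsilon))$ uniformly random entries. It returns a matrix of rank at most $2r$ whose expected squared error is within a factor $1+\varepsilon$ of that of the best $\mu$-incoherent rank-$r$ approximation. This sample size is optimal, and rank $r$ is obtained with $1/\varepsilon^2$ in place of $1/\varepsilon$. We also obtain the optimal error under independent noise of any size, and under noise chosen by an adversary who sees the sample. The latter result removes the factor $\sqrt d$ in the bound of Candès and Plan. No eigengap or condition number enters the bounds.

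## 1 Introduction

A low-rank approximation problem asks for an $r$-dimensional subspace that is close to the $N$ columns of a matrix $X\in\mathbb R^{d\times N}$. It is a finite-sum problem on the Grassmann manifold. When all entries are available, it is principal component analysis (PCA). When each entry is available only with probability $p$, it is matrix completion. Kasai, Sato and Mishra [1] treat both problems with a Riemannian version of the stochastic variance reduced gradient (SVRG) method [2]; see also [3]. They prove convergence to stationarity and a local linear rate. This leaves open whether a nearly optimal subspace can be found from few entries, especially when the data, like their rating matrices, are not exactly of low rank.

The exactly low-rank case is now understood. Candès and Tao [4] show that $\mu$-incoherent matrices require $\Omega(\mu rN\log N)$ entries. Ding and Chen [5] come within a factor $\log(\mu r)$ of this bound. Very recently, Hariri [6] and Yan et al. [7] attain it with nuclear norm minimization. Cai, Lu and You [8] obtain nearly the same sample size for Riemannian methods.

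The inexact case has remained open in each of its three standard forms.

- **Arbitrary noise on the observed entries.** The bound of Candès and Plan [9] exceeds the noise level by a factor $\sqrt d$. Krahmer and Stöger [10] show that a dimension-dependent loss does occur for nuclear norm minimization.
- **A fixed perturbation of Frobenius norm $\Delta$.** Kelner et al. [11] obtain error $r^{1.5+o(1)}\Delta$ from $\tilde O(Nr^{2+o(1)})$ entries, and raise the question of error $O(\Delta)$. Hardt and Wootters [12] need an eigengap and an evenly spread perturbation.
- **Independent noise.** The bounds of [13, 14] do not vanish with the noise. Those of [15, 16] depend on the condition number and need the noise to be small.

In this paper, we obtain the optimal order of error in all three settings, at the optimal order of sample size. The algorithms work on the convex hull of the Grassmann manifold, where incoherence is a linear constraint. They use a snapshot as a control variate, as SVRG does. The analysis rests on a variance bound with no logarithmic factor, and on a lower bound for the sampled error that holds at all points simultaneously.

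Section 2 describes the convex hull and the problems. Section 3 gives the algorithms, and Section 4 states the results. Section 5 compares them with earlier guarantees. Complete proofs are in Sections A, B and C of the supplementary material.

## 2 Convex hull of the Grassmann manifold and problems on it

Throughout, $d\le N$ and $n=d+N$. The Frobenius norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $U_i$ is the $i$-th row of $U$. The letters $c,C,C_0,\dots$ denote positive absolute constants. A *sample of rate $p$* is a set $\Omega$ that contains each position independently with probability $p$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

**Incoherent matrices.** Fix an integer $r\ge1$ and $\nu\in(0,1]$. Let $\mathcal M$ be the set of $d\times N$ matrices of rank at most $r$ whose column and row spaces have orthonormal bases $U$ and $V$ with
$$|U_i|^2\le\nu,\qquad |V_j|^2\le\nu\qquad\text{for all }i,j .$$
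This set is a closed cone. With $\nu=\mu r/d$, it contains all $\mu$-incoherent matrices of rank $r$, and the rate $p=k\nu$ corresponds to $k\mu rN$ observed entries on average.

**Convex hull.** Identify a subspace with its orthogonal projector. The convex hull of the projectors of rank at most $r$ is $\{0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le r\}$. Adding incoherence gives
$$\mathcal C=\{\Pi:\ 0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le r,\ \Pi_{ii}\le\nu\text{ for all }i\},$$
which we use in both sizes $d$ and $N$. With $\Pi^+$ the pseudoinverse, define
$$g_0(Z)=\min\{\operatorname{tr}Z^T(\Pi^+-I)Z:\ \Pi\in\mathcal C,\ \operatorname{range}Z\subseteq\operatorname{range}\Pi\},$$
$$g(Z)=\max\{g_0(Z),\,g_0(Z^T)\}.$$
The penalty $g$ is finite and nonnegative, and it vanishes on $\mathcal M$. By the Schur complement,
$$\|Z\|^2+g_0(Z)=\min\left\{\operatorname{tr}\Gamma:\ \begin{bmatrix}\Pi&Z\\Z^T&\Gamma\end{bmatrix}\succeq0,\ \Pi\in\mathcal C\right\}.\tag{1}$$
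Hence $\|Z\|^2+g(Z)$ is convex. Without the diagonal constraint, (1) is the squared spectral $k$-support norm [17], also known as the matrix perspective relaxation [18].

**Problems.** In *stable completion*, we observe $\mathcal P_\Omega X$ and wish to recover a fixed $M\in\mathcal M$. The matrix $X$ is arbitrary and may depend on $\Omega$. The natural noise level is
$$\delta=p^{-1/2}\|\mathcal P_\Omega(X-M)\|.$$

In *approximation from a sample*, $X$ is any fixed matrix and we observe $\mathcal P_\Omega(X+W)$. The noise $W$ is independent of $\Omega$, has independent mean-zero entries, and may be zero. We put
$$\Delta=\min_{M\in\mathcal M}\|X-M\|,\qquad \sigma^2=\mathbb E\|W\|^2 .$$
If the rank-$r$ truncated singular value decomposition of $X$ lies in $\mathcal M$, then $\Delta^2/N$ is the optimal value of the PCA problem in [1].

## 3 Variance reduced completion on the convex hull

**Proximal iteration.** The first algorithm is a proximal point method for the sampled loss plus $g$. It reuses one sample in every iteration. Although $g$ is not convex, each subproblem is convex by (1).

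> **Algorithm 1.** Input: $\mathcal P_\Omega X$, $p$, $r$, $\nu$. Set $Z_0=0$. For $s=1,2,\dots$, compute
> $$Z_s\in\arg\min_Z\ \frac{1200}{p}\|\mathcal P_\Omega(Z-X)\|^2+g(Z)+\|Z-Z_{s-1}\|^2 .$$

**Variance reduced epoch.** Given a snapshot $\tilde Z$, a fresh sample $\Omega$ of rate $q$, and $\theta\in(0,1/4]$, an *epoch* computes
$$Y=\tilde Z+\frac1q\mathcal P_\Omega(X+W-\tilde Z),\qquad Z=\arg\min_{Z'}\ \|Y-Z'\|^2+(1-\theta)g(Z').\tag{2}$$
The matrix $Y$ is an unbiased estimate of $X$, whose variance decreases as the snapshot improves. The same estimate appears in singular value projection [19]. Giving $g$ a weight below one makes the objective strongly convex. A similar device gives sharp oracle inequalities in $Q$-aggregation [20].

**Return to the Grassmann manifold.** The last step turns $Z$ into a low-rank matrix without bias, in the manner of [21]. Let $\Pi=\sum_l\pi_lu_lu_l^T$ attain $g_0(Z)$, with $\pi_l>0$ and $u_l$ orthonormal. Given numbers $\varphi_l\in(0,1]$, place half-open intervals of lengths $\varphi_l$ end to end from the origin. Select those that meet $\xi+\mathbb Z$, where $\xi$ is uniform on $[0,1)$, and set
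$$\hat X=\sum_{l\text{ selected}}\varphi_l^{-1}u_lu_l^TZ .\tag{3}$$

> **Algorithm 2.** Input: $\mathcal P_\Omega(X+W)$, $p$, $r$, $\nu$. The constant $C_0$ is that of Lemma 4.2.
>
> 1. Compute a snapshot $\tilde Z$ in one of two ways.
>    - *Cold start.* From the zero matrix, run $S=\lfloor p/(2q)\rfloor$ epochs with $q=16C_0\nu$ and $\theta=1/4$. Each output is the next snapshot.
>    - *Warm start.* Run $T$ iterations of Algorithm 1 on a sample of $X+W$ of rate $p/2$.
> 2. Run one more epoch with $q=p/2$ and return (3), using one of the following options.
>    - **Option I:** $\theta=1/4$ and $\varphi_l=2\pi_l/(1+\pi_l)$.
>    - **Option II:** $\theta=\sqrt{\nu/p}$ and $\varphi_l=\pi_l$.

The independent samples in Algorithm 2 are all generated from the single sample $\Omega$. Their rates sum to at most $p$, so their union has some rate $p'\le p$. We keep each element of $\Omega$ with probability $p'/p$. We then draw its memberships from the product distribution, conditioned on at least one membership.

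By (1), every subproblem is a semidefinite program of polynomial size with explicitly bounded solutions. It can be solved to any accuracy in time polynomial in the input length and the number of required digits. We state the results for exact minimizers.

## 4 Main result: convergence and error analysis

We first give a global convergence result for stable completion.

**Theorem 4.1.** *Fix $M\in\mathcal M$ and let $p\ge C\nu\log n$. With probability at least $1-n^{-10}$, Algorithm 1 satisfies*
$$\|Z_s-M\|^2\le2^{-s}\|M\|^2+\frac{2400}{p}\|\mathcal P_\Omega(X-M)\|^2$$
*simultaneously for all matrices $X$ and all $s\ge0$.*

*Proof.* The error at any point is bounded by its sampled error and its penalty. Comparing $Z_s$ with $M$ in the subproblem then gives a contraction. See Section A. ∎

The error therefore reaches $O(\delta)$ at a linear rate. This order cannot be improved. The data $\mathcal P_\Omega M$ also arise from $M/2$ with noise $M/2$. An estimator that is exact in the first case has error $\|M\|/2$ in the second, where $\mathbb E\delta^2=\|M\|^2/4$.

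Next, we bound the part of the variance that affects an epoch. For a fixed $M\in\mathcal M$, define the seminorm
$$a(\Xi)=\sup_{Z\ne M}\frac{|\langle\Xi,Z-M\rangle|}{\sqrt{\|Z-M\|^2+g(Z)}} .$$

**Lemma 4.2.** *If $\Xi$ has independent mean-zero entries, then $\mathbb E\,a(\Xi)^2\le C_0\nu\,\mathbb E\|\Xi\|^2$.*

*Proof.* Each entry is assigned to the heavier of its row and its column. The two resulting parts are treated by Grothendieck's inequality and Gaussian comparison. See Section B. ∎

The lemma needs only second moments, and the variance may be concentrated on a few rows, columns or entries. It leads to the main theorem.

**Theorem 4.3.** *Let $X$ be any matrix and let $p\ge C\nu$. Algorithm 2 returns $\hat X$ of rank at most $2r$ under option I, and at most $r$ under option II. Put $\varepsilon=C\nu/p$ for option I and $\varepsilon=C\sqrt{\nu/p}$ for option II.*

*(a) With the cold start,*
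$$\mathbb E\|X-\hat X\|^2\le(1+\varepsilon)\Delta^2+\varepsilon\sigma^2+e^{-cp/\nu}\|X\|^2 .$$

*(b) With the warm start and $p\ge C\nu\log n$, there is an event $\mathcal E$ of probability at least $1-n^{-10}$ such that, for every $T$,*
$$\mathbb E\big[\|X-\hat X\|^2\,1_{\mathcal E}\big]\le(1+\varepsilon)\Delta^2+\varepsilon\sigma^2+2^{-T}\|X\|^2 .$$

*Proof.* Strong convexity in (2) absorbs the fluctuation bounded in Lemma 4.2, and the remaining penalty pays for the variance of (3). See Section B. ∎

The last term in (b) is only an optimization tolerance, since increasing $T$ uses no further entries. Part (a) applies even when the oversampling ratio $p/\nu$ is a constant.

The theorem also solves PCA from a sample. Suppose that $W=0$ and that the truncated singular value decomposition of $X$ lies in $\mathcal M$. If $\hat U$ is an orthonormal basis of the column space of $\hat X$, then $\|X-\hat U\hat U^TX\|\le\|X-\hat X\|$. Thus option II gives a $(1+\varepsilon)$-optimal subspace, in the sense of (b), with no eigengap assumption.

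Finally, every term for option I is necessary, whatever the running time.

**Theorem 4.4.** *Let $K=\lceil4/\nu\rceil$, $rK\le d$ and $p\le c$. Consider any estimator $\hat X$. For each instance, let $\mathcal E$ be any event of probability at least $1-n^{-10}$.*

*(a) With $W=0$, some nonzero $X\in\mathcal M$ has $\mathbb E\|X-\hat X\|^2\ge\frac1{10}(1-p)^K\|X\|^2$. Moreover, recovering every $X\in\mathcal M$ with probability at least $1/2$ requires $p\ge c\nu\log n$.*

*(b) Some $X\in\mathcal M$ and nonzero Gaussian $W$ have $\mathbb E[\|X-\hat X\|^21_{\mathcal E}]\ge c(\nu/p)\sigma^2$.*

*(c) If $\hat X$ always has rank at most $2r$, then with $W=0$ some $X$ has $\mathbb E[\|X-\hat X\|^21_{\mathcal E}]>(1+c\nu/p)\Delta^2$.*

*Proof.* The instances are built from rank-one blocks, as in [4]. See Section C. ∎

## 5 Comparisons

The table compares guarantees for $N\times N$ matrices with bounded incoherence. Here $\kappa$ is the condition number and $\sigma_0$ is the noise level per entry.

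| Setting | Work | Entries | Frobenius error |
|---|---|---|---|
| Arbitrary noise on $\Omega$ | [9] | $Nr\,\mathrm{polylog}\,N$, under stronger incoherence | $O(\sqrt N\delta)$ |
| | Theorem 4.1 | $Nr\log N$ | $O(\delta)$ |
| Fixed perturbation | [11] | $\tilde O(Nr^{2+o(1)})$ | $r^{1.5+o(1)}\Delta$ |
| | Theorem 4.3 | $Nr(\log N+1/\varepsilon)$ | $(1+\varepsilon)\Delta$, measured from $X$ |
| Independent noise | [13, 14] | $Nr\,\mathrm{polylog}\,N$ | $O\big(\max(\sigma_0,\max_{ij}\lvert M_{ij}\rvert)\sqrt{rN\log N/p}\big)$ |
| | [16] | $\kappa^4Nr^2\log^3N$ | optimal for bounded $\kappa$ and small noise |
| | Theorem 4.3 | $Nr\log N$ | $O(\sigma_0\sqrt{rN/p})$ |

The comparison concerns error and sample size. The algorithm of [11] is much faster than a general semidefinite solver, and we report no numerical experiments. Without noise, our sample size agrees with the known optimal one [6, 7].

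## 6 Conclusion

We have shown that completing an inexact low-rank matrix requires, up to a constant factor, no more entries than completing an exact one. The proposed algorithms converge globally and attain the optimal order of error under adversarial noise, model error and independent noise. Two questions remain. One is whether rank $r$ can be reached with the factor $1/\varepsilon$ instead of $1/\varepsilon^2$. The other is whether the same guarantees are possible in nearly linear time.

---

# Supplementary material

The standard probabilistic inequalities used below can be found in [24].

## A Global convergence analysis

Fix $M\in\mathcal M$ with bases $U$ and $V$, and put $P=UU^T$ and $Q=VV^T$. Let $\mathcal H$ be the set of matrices
$$UA^T+BV^T+E,\qquad E=LF^T=F'L'^T,\tag{A.1}$$
where $\|A\|,\|B\|,\|F\|,\|F'\|\le1$ and all rows of $L$ and $L'$ have norm at most $\sqrt\nu$. The matrix $E$ is required to have both factorizations.

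**Lemma A.1.** *For every $Z$, we have $Z-M\in2R\,\mathcal H$, where $R^2=\|Z-M\|^2+g(Z)$.*

*Proof.* Put $H=Z-M$. Then $H=UA^T+BV^T+E$ with
$$A=H^TU,\qquad B=(I-P)HV,\qquad E=(I-P)Z(I-Q).$$
Clearly $\|A\|,\|B\|\le R$. Let $\Pi$ attain $g_0(Z)$. Then $E=LF^T$ with
$$L=(I-P)\Pi^{1/2},\qquad F^T=(\Pi^+)^{1/2}Z(I-Q).$$
We have $|L_i|\le\sqrt{\Pi_{ii}}+|U_i|\le2\sqrt\nu$. Since $Z^T(\Pi^+-I)Z\succeq0$ and $M(I-Q)=0$,
$$\|F\|^2\le\|Z(I-Q)\|^2+g_0(Z)\le R^2 .$$
The same argument for $Z^T$ gives the second factorization. ∎

We need a lower bound on $\|\mathcal P_\Omega H\|$ that is uniform over $\mathcal H$. As in Maurey's method, we describe $H$ by independent random messages. Multiscale descriptions are used for Fourier sampling in [22], and [23] controls the cost of all scales by one potential. In the next lemma, the costs of the scales are mutual informations that telescope.

**Lemma A.2.** *Let $\mathcal F$ be a set of $d\times N$ matrices with entries in $[-5,5]$, and let $\ell\ge1$ be an integer. Suppose that there are probability measures $\mathsf Q$ and $(\mathsf P_h)_{h\in\mathcal F}$ with the following properties.*

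*(i) $\mathrm{KL}(\mathsf P_h\,\|\,\mathsf Q)\le b$ for all $h\in\mathcal F$.*

*(ii) For each integer $k\ge0$, there is an estimator $\hat h$ based on $t_k=2^k\ell$ independent messages from $\mathsf P_h$ such that, for every $h\in\mathcal F$,*
$$\mathbb P\Big(\max_{ij}|\hat h_{ij}-h_{ij}|>\eta_k\Big)\le\frac1{dN},\qquad\eta_k=2^{-k/2}.$$

*Then for every $\beta\in(0,1)$, with probability at least $1-\beta$, a sample of rate $p$ satisfies*
$$p\|h\|^2\le200\big(\|\mathcal P_\Omega h\|^2+b\ell+\log(1/\beta)+4\big)\qquad\text{for all }h\in\mathcal F.\tag{A.2}$$

*Proof.* Suppose that (A.2) fails with probability greater than $\beta$. Draw $\Omega$ conditioned on failure, and select a violating matrix $h=h(\Omega)$. For every fixed set $\mathcal B$ of positions,
$$\mathbb E\,e^{-|\Omega\cap\mathcal B|}\le\beta^{-1}(1-p+p/e)^{|\mathcal B|}\le\beta^{-1}e^{-p|\mathcal B|/2}.\tag{A.3}$$

Given $\Omega$, draw independent messages from $\mathsf P_h$. Let $D_t$ be the divergence from $\mathsf Q^{\otimes t}$ of the marginal law of the first $t$ messages. By convexity, $0\le D_t\le bt$. Let $y$ and $y'$ be two disjoint blocks of $t_k$ messages. Their mutual information is $J_k=D_{t_{k+1}}-2D_{t_k}$. Therefore
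$$\sum_{k\ge0}2^{-k}J_k=2\ell\sum_{k\ge0}\left(\frac{D_{t_{k+1}}}{t_{k+1}}-\frac{D_{t_k}}{t_k}\right)\le2b\ell .\tag{A.4}$$

We now bound $J_k$ from below. Define
$$n_k=\#\{(i,j):|h_{ij}|>5\eta_k\},\qquad m_k=\#\{(i,j)\in\Omega:|h_{ij}|>\eta_k\},$$
$$\mathcal A(y)=\{(i,j):|\hat h_{ij}(y)|>2\eta_k\},\qquad\mathcal B(y')=\{(i,j):|\hat h_{ij}(y')|>4\eta_k\}.$$
When both estimates are accurate,
$$\{|h|>5\eta_k\}\subseteq\mathcal B(y')\subseteq\mathcal A(y)\subseteq\{|h|>\eta_k\}.$$
The first inclusion uses only $y'$, and the last uses only $y$. Hence (ii) gives
$$\mathbb E|\mathcal B(y')|\ge\mathbb En_k-1,\qquad\mathbb E|\mathcal B(y')\setminus\mathcal A(y)|\le2,\qquad\mathbb E|\Omega\cap\mathcal A(y)|\le\mathbb Em_k+1 .$$

For a fixed set $\mathcal B$, put $\psi(y,\mathcal B)=\mathbb E[\,|\Omega\cap\mathcal B|\mid y\,]$, and consider
$$f(y,y')=\frac p2|\mathcal B(y')|-\psi(y,\mathcal B(y')).$$
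Under the product of the marginal laws of $y$ and $y'$, Jensen's inequality and (A.3) give $\mathbb Ee^f\le1/\beta$. Moreover, $\psi(y,\mathcal B)\le\psi(y,\mathcal A(y))+|\mathcal B\setminus\mathcal A(y)|$. Under the joint law, it follows that
$$\mathbb Ef\ge\frac p2\mathbb En_k-\mathbb Em_k-4 .$$
The variational formula for relative entropy now yields
$$\frac p2\mathbb En_k\le\mathbb Em_k+J_k+\log(1/\beta)+4.\tag{A.5}$$

For a nonzero entry of $h$, the smallest $k$ with $|h_{ij}|>5\eta_k$ is at least one, so $h_{ij}^2\le50\cdot2^{-k}$. Thus $\|h\|^2\le50\sum_k2^{-k}n_k$. Summing a geometric series also gives $\sum_k2^{-k}m_k\le2\|\mathcal P_\Omega h\|^2$.

Multiply (A.5) by $2^{-k}$, sum over $k$, and use (A.4). We find that (A.2) holds in expectation for $h(\Omega)$. This contradicts the choice of $h(\Omega)$. ∎

**Lemma A.3.** *The set $\mathcal F=\nu^{-1/2}\mathcal H$ satisfies the assumptions of Lemma A.2 with $b=4$ and $\ell\le C\log n$.*

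*Proof.* For each $h\in\mathcal F$, fix a representation (A.1) of $\sqrt\nu\,h$. It shows that $|h_{ij}|\le3$.

*Representation of the entries.* Let $v$ range over the disjoint union of the row indices $i$ and the column indices $j$. Put $\omega_i=|F'_i|$ and $\omega_j=|F_j|$, so that $\omega_v\le1$ and $\sum_v\omega_v^2\le2$. With $0/0=0$, define two families of vectors of norm at most one:
$$x_i=L_i/\sqrt\nu,\quad x_j=F_j/\omega_j,\qquad x'_i=F'_i/\omega_i,\quad x'_j=L'_j/\sqrt\nu .$$
Then $E_{ij}/\sqrt\nu=\omega_j\langle x_i,x_j\rangle=\omega_i\langle x'_i,x'_j\rangle$. Put
$$\gamma_{ij}=\min(\omega_i,\omega_j)\langle x_i,x_j\rangle,\qquad\gamma'_{ij}=\min(\omega_i,\omega_j)\langle x'_i,x'_j\rangle .$$
Both numbers lie between $0$ and $E_{ij}/\sqrt\nu$, and at least one equals $E_{ij}/\sqrt\nu$. Hence
$$h_{ij}=\frac{\langle U_i,A_j\rangle}{\sqrt\nu}+\frac{\langle B_i,V_j\rangle}{\sqrt\nu}+\max(\gamma_{ij},\gamma'_{ij},0)+\min(\gamma_{ij},\gamma'_{ij},0).\tag{A.6}$$

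*The messages.* A message has three independent parts.

1. The first is $(A,B,\omega)$ plus standard Gaussian noise in every coordinate.
2. The second is $(u,z)$, where
$$z_v=1\{u\le\omega_v^2\}\,\langle\zeta,x_v\rangle+\xi_v .$$
Here $u$ is uniform on $[0,1]$, the vectors $\zeta$ and $\xi$ are standard Gaussian, and all three are independent.
3. The third is defined like the second, using $x'$.

Let $\mathsf Q$ be the law obtained when $A$, $B$ and $\omega$ vanish. The divergence of the first part is $(\|A\|^2+\|B\|^2+|\omega|^2)/2\le2$. By convexity, that of the second is at most
$$\frac12\sum_v\mathbb E\big[1\{u\le\omega_v^2\}\langle\zeta,x_v\rangle^2\big]\le1 ,$$
and the same holds for the third. This proves (i) with $b=4$.

*The estimator.* Take $t$ messages and put $\eta=\sqrt{C_1(\log n)/t}$, with $C_1$ sufficiently large. The bases $U$ and $V$ are fixed, so the estimator may use them. With probability at least $1-1/(2n^2)$, the average of the first parts estimates every $\omega_v$, and each of the first two terms of every expression (A.6), to within $\eta$. Condition on first parts for which this holds.

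Fix $(i,j)$ and put $w=(\min(\hat\omega_i,\hat\omega_j)-\eta)_+$. Then
$$\min(\omega_i,\omega_j)-2\eta\le w\le\min(\omega_i,\omega_j).$$
If $w<\eta$, estimate $\gamma_{ij}$ by zero. The error is at most $3\eta$.

Otherwise, consider $\chi=1\{u\le w^2\}z_iz_j$, which has mean $w^2\langle x_i,x_j\rangle$. Given $u$, both $z_i$ and $z_j$ are centered Gaussians of variance at most two. Thus $\mathbb E|\chi|^m\le w^24^mm!$ for all integers $m\ge2$. By Bernstein's inequality, the average $\bar\chi$ over the $t$ messages is within $w\eta+\eta^2\le2w\eta$ of its mean, except with probability $1/(4n^4)$. In that case $\bar\chi/w$ is within $4\eta$ of $\gamma_{ij}$.

We estimate $\gamma'_{ij}$ in the same way. By (A.6) and a union bound, all entries of $h$ are estimated to within $10\eta$, with probability at least $1-n^{-2}$. This proves (ii) with $\ell=\lceil100C_1\log n\rceil$. ∎

**Proposition A.4.** *If $p\ge C\nu\log n$, then with probability at least $1-n^{-10}$,*
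$$\|Z-M\|^2\le\frac{300}p\|\mathcal P_\Omega(Z-M)\|^2+\frac12g(Z)\qquad\text{for all }Z.\tag{A.7}$$

*Proof.* By Lemma A.1, $Z-M=2R\sqrt\nu\,h$ for some $h\in\mathcal F$. Lemmas A.2 and A.3 with $\beta=n^{-10}$ give
$$\|Z-M\|^2\le\frac{200}p\|\mathcal P_\Omega(Z-M)\|^2+\frac{C_2\nu\log n}p\big(\|Z-M\|^2+g(Z)\big).$$
For $C\ge3C_2$, the last coefficient is at most $1/3$. Rearranging gives (A.7). ∎

**Proof of Theorem 4.1.** Assume (A.7), which does not involve $X$. Since $g(M)=0$, comparing $Z_s$ with $M$ in Algorithm 1 gives
$$\frac{1200}p\|\mathcal P_\Omega(Z_s-X)\|^2+g(Z_s)\le1200\delta^2+\|M-Z_{s-1}\|^2 .$$
Therefore
$$\begin{aligned}\|Z_s-M\|^2&\le\frac{600}p\|\mathcal P_\Omega(Z_s-X)\|^2+600\delta^2+\frac12g(Z_s)\\&\le\frac12\|Z_{s-1}-M\|^2+1200\delta^2 .\end{aligned}$$
Iterating from $Z_0=0$ proves the theorem. ∎

## B Relative error analysis

For a matrix $G$, write $\|G\|_{\infty\to2}=\max|Gx|$, where $x$ ranges over sign vectors. We use the positive semidefinite Grothendieck inequality [25] in the following form:
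$$\|GL\|^2\le\frac\pi2\,\|G\|_{\infty\to2}^2\,\max_j|L_j|^2 .\tag{B.1}$$
Grothendieck's inequality is used to avoid logarithmic factors in [26]. The comparison process below is adapted from [27].

**Proof of Lemma 4.2.** Let $G_{ij}=\zeta_{ij}\Xi_{ij}$, with independent standard Gaussians $\zeta_{ij}$. Symmetrization and Jensen's inequality give
$$\mathbb E\,a(\Xi)^2\le2\pi\,\mathbb E\,a(G)^2 .$$
It suffices to prove $\mathbb E\,a(G)^2\le C\nu\|\Xi\|^2$ conditionally on $\Xi$. We therefore regard $\Xi$ as fixed.

Let $\rho_i$ and $c_j$ be its row and column norms. Terms with a zero denominator are omitted below. Let $\Xi'$ and $G'$ retain the entries with $c_j\ge\rho_i$, and put $G''=G-G'$. Apply Lemma A.1, pairing $G'$ with the factorization $F'L'^T$ and $G''$ with $LF^T$. By (B.1),
$$\frac12a(G)\le\|U^TG\|+\|GV\|+\sqrt{\frac{\pi\nu}2}\Big(\|G'\|_{\infty\to2}+\|G''^T\|_{\infty\to2}\Big).\tag{B.2}$$
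Each of the first two terms has second moment at most $\nu\|\Xi\|^2$. The last two terms are treated in the same way, so we consider only $G'$.

The norm $\|G'\|_{\infty\to2}$ is the supremum of $y^TG'x$ over unit vectors $y$ and sign vectors $x$. Put $s_j(y)^2=\sum_i(\Xi'_{ij})^2y_i^2$. With new independent standard Gaussians $\xi_j$ and $\xi'_i$, define
$$\Phi(x,y)=\sum_j\xi_jx_js_j(y)+\sum_i\xi'_i\rho_iy_i .$$
The variance of $y^TG'x-\tilde y^TG'\tilde x$ is
$$\sum_j\sum_i(\Xi'_{ij})^2(y_ix_j-\tilde y_i\tilde x_j)^2 .$$
A column with $x_j\ne\tilde x_j$ contributes at most $(s_j(y)+s_j(\tilde y))^2=(x_js_j(y)-\tilde x_js_j(\tilde y))^2$. The other columns together contribute at most $\sum_i\rho_i^2(y_i-\tilde y_i)^2$. Hence the increments of $\Phi$ dominate, and the Sudakov–Fernique inequality gives $\mathbb E\|G'\|_{\infty\to2}\le\mathbb E\sup\Phi$.

By the choice of $\Xi'$,
$$\sum_j\frac{s_j(y)^2}{c_j^2}\le\sum_iy_i^2\sum_j\frac{\Xi_{ij}^2}{\rho_i^2}\le1 .$$
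The Cauchy–Schwarz inequality now shows that
$$\mathbb E\sup\Phi\le\mathbb E\Big(\sum_jc_j^2\xi_j^2\Big)^{1/2}+\mathbb E\Big(\sum_i\rho_i^2(\xi'_i)^2\Big)^{1/2}\le2\|\Xi\| .$$
As a function of $(\zeta_{ij})$, the norm $\|G'\|_{\infty\to2}$ is $\|\Xi\|$-Lipschitz. The Gaussian Poincaré inequality therefore gives $\mathbb E\|G'\|_{\infty\to2}^2\le5\|\Xi\|^2$. Substituting into (B.2) completes the proof. ∎

From now on in this section, $M\in\mathcal M$ attains $\Delta$. Since $\mathcal M$ is a cone, $\|M\|\le\|X\|$.

**Lemma B.1.** *Let $\mathcal E$ be an event. Suppose that the sample used in (2) is independent of $(\tilde Z,W,1_{\mathcal E})$. Then*
$$\mathbb E\Big[\big(\|X-Z\|^2+(1-2\theta)g(Z)\big)1_{\mathcal E}\Big]\le\Delta^2+\frac{2C_0\nu}{\theta q}\Big(\mathbb E\big[\|X-\tilde Z\|^21_{\mathcal E}\big]+\sigma^2\Big).$$

*Proof.* The objective in (2) is $\theta\|Z'\|^2$ plus a convex function of $Z'$. Its minimizer thus satisfies
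$$\|Y-Z\|^2+(1-\theta)g(Z)+\theta\|Z-M\|^2\le\|Y-M\|^2 .$$
Put $\Xi=Y-X$ and $R^2=\|Z-M\|^2+g(Z)$. Expanding the squares gives
$$\begin{aligned}\|X-Z\|^2+(1-2\theta)g(Z)&\le\Delta^2+2\langle\Xi,Z-M\rangle-\theta R^2\\&\le\Delta^2+2a(\Xi)R-\theta R^2\\&\le\Delta^2+a(\Xi)^2/\theta .\end{aligned}$$

Write $\Xi=\Xi_1+\Xi_2$, where
$$\Xi_1=(q^{-1}\mathcal P_\Omega-\mathrm{Id})(X-\tilde Z),\qquad\Xi_2=q^{-1}\mathcal P_\Omega W .$$
Given $\tilde Z$ and $1_{\mathcal E}$, the entries of $\Xi_1$ are independent and centered, with total variance at most $\|X-\tilde Z\|^2/q$. Unconditionally, the entries of $\Xi_2$ are independent and centered, with total variance $\sigma^2/q$. Apply Lemma 4.2 to each, and use $a(\Xi)^2\le2a(\Xi_1)^2+2a(\Xi_2)^2$. No independence between $\tilde Z$ and $W$ is needed. ∎

**Lemma B.2.** *The matrix (3) has rank at most $2r$ under option I, and at most $r$ under option II. Moreover,*
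$$\mathbb E\big[\|X-\hat X\|^2\,\big|\,Z\big]=\|X-Z\|^2+\lambda\,g_0(Z),$$
*where $\lambda=1/2$ for option I and $\lambda=1$ for option II.*

*Proof.* The intervals have total length at most $2r$ or $r$, respectively, which bounds the number selected. Index $l$ is selected with probability $\varphi_l$. Since $\operatorname{range}Z\subseteq\operatorname{range}\Pi$, the conditional mean of $\hat X$ is $Z$. The matrices $u_lu_l^TZ$ are mutually orthogonal, so the conditional variance is
$$\sum_l(\varphi_l^{-1}-1)|Z^Tu_l|^2 .$$
Finally, $\varphi_l^{-1}-1=\lambda(\pi_l^{-1}-1)$. ∎

**Proof of Theorem 4.3.** Let $\tilde Z$ be the snapshot from step 1. We first bound
$$e_*=\mathbb E\big[\|X-\tilde Z\|^21_{\mathcal E}\big].$$

For the cold start, take $\mathcal E$ to be the whole space. Let $e_s$ be the expected squared distance from $X$ after $s$ epochs. Lemma B.1 gives $e_s\le\Delta^2+(e_{s-1}+\sigma^2)/2$. Hence
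$$e_*\le2\Delta^2+\sigma^2+2^{-S}\|X\|^2,$$
and $S\ge p/(64C_0\nu)$ when $C$ is large.

For the warm start, let $\mathcal E$ be the event (A.7) for the sample of step 1. Apply Theorem 4.1 to $X+W$. The corresponding noise level satisfies $\mathbb E\delta^2=\Delta^2+\sigma^2$, so
$$e_*\le2\Delta^2+4800(\Delta^2+\sigma^2)+2^{1-T}\|X\|^2 .$$

We now apply Lemmas B.1 and B.2 to step 2. For option I, we have $1-2\theta=\lambda$, and therefore
$$\mathbb E\big[\|X-\hat X\|^21_{\mathcal E}\big]\le\Delta^2+\frac{16C_0\nu}p(e_*+\sigma^2).$$
For option II, we have $(1-2\theta)^{-1}\le1+4\theta\le2$, and therefore
$$\mathbb E\big[\|X-\hat X\|^21_{\mathcal E}\big]\le\Big(1+4\sqrt{\nu/p}\Big)\Delta^2+8C_0\sqrt{\nu/p}\,(e_*+\sigma^2).$$
When $C$ is large, the coefficient of $e_*$ is at most $1/2$ in both cases. Substituting the two bounds on $e_*$ proves (a) and (b). ∎

## C Lower bounds

**Proof of Theorem 4.4.** Note that $K\le5/\nu$. Let $M$ consist of $r$ diagonal blocks of size $K\times K$, padded with zeros. Within its block, column $j$ is constant and equal to $w_j$. The $rK$ values $w_j$ are independent and uniform on $\{\alpha,2\alpha\}$, where $\alpha>0$.

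Each block has rank one. The squared entries of its left and right singular vectors are at most $1/K$ and $4/K$. Thus $M\in\mathcal M$. We prove each bound on average over the instance, which implies it for some fixed instance.

*(a)* Take $X=M$. With probability $(1-p)^K$, no entry carrying $w_j$ is observed. The conditional expected squared error on these $K$ entries is then at least $K\alpha^2/4$. Hence
$$\mathbb E\|X-\hat X\|^2\ge\frac14rK^2\alpha^2(1-p)^K=\frac1{10}(1-p)^K\,\mathbb E\|X\|^2 .$$

For the second claim, use instead a single block of size $K\times N$ of the same form. The probability of exact recovery is at most $(1-\frac12(1-p)^K)^N$. If this is at least $1/2$, then $Ne^{-2pK}\le2\log2$. Since $N\ge4$, it follows that $p\ge c\nu\log n$.

*(b)* Return to the block diagonal $M$, and take $\alpha=(pK)^{-1/2}$. Let $G$ have independent standard Gaussian entries on the blocks and zeros elsewhere. The data are $\Omega$ and $\mathcal P_\Omega(M+G)$.

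With the other values fixed, the laws of the data under the two values of $w_j$ have divergence $pK\alpha^2/2=1/2$. By Pinsker's inequality, every test for $w_j$ fails with probability at least $1/4$. It therefore fails while $\mathcal E$ holds with probability at least $1/5$.

Apply this to the test that rounds the average of the corresponding $K$ entries of $\hat X$ to the nearer of $\alpha$ and $2\alpha$. Each failure contributes at least $K\alpha^2/4$ to the squared error. Thus
$$\mathbb E\big[\|M-\hat X\|^21_{\mathcal E}\big]\ge\frac{rK}{20p}.\tag{C.1}$$
With $X=M$ and $W=G$, we have $\sigma^2=rK^2$, and (b) follows.

*(c)* Use the same data with $X=M+G$ and $W=0$. Then $\mathbb E\Delta^2\le\mathbb E\|G\|^2=rK^2$. Let $\tau^2$ be the sum of the $3r$ largest squared singular values of $G$. Since $M-\hat X$ has rank at most $3r$, we have $|\langle G,M-\hat X\rangle|\le\tau\|M-\hat X\|$. Hence
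$$\|X-\hat X\|^2\ge\|G\|^2+\frac12\|M-\hat X\|^2-2\tau^2 .\tag{C.2}$$

The operator norm of block $l$ of $G$ has mean at most $2\sqrt K$ and variance at most one. It is therefore at most $2\sqrt K+\zeta_l$, where $\zeta_l\ge0$ and $\mathbb E\zeta_l^2\le1$. Each of the $K$ squared singular values of this block is at most $8K+2\zeta_l^2$. Consequently,
$$\mathbb E\tau^2\le24rK+2K\sum_l\mathbb E\zeta_l^2\le26rK .$$
The Cauchy–Schwarz inequality also gives $\mathbb E[\|G\|^21_{\mathcal E^c}]\le\sqrt3\,rK^2n^{-5}\le1$. Combining these bounds with (C.1) and (C.2), we obtain
$$\mathbb E\big[\|X-\hat X\|^21_{\mathcal E}\big]\ge rK^2+\frac{rK}{40p}-53rK\ge\Big(1+\frac1{80pK}\Big)rK^2$$
for $p\le1/4240$. Since $\mathbb E\Delta^2\le rK^2$ and $K\le5/\nu$, this proves (c). ∎
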